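\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,booktabs,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\Reg}{\mathcal R_{\mathcal H}(T)}
\newcommand{\CV}{\mathcal{CV}_{\mathcal H}(T)}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Byzantine-resilient equilibrium seeking for strongly monotone multi-cluster games with redundancy: Where communication becomes exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when honest agents can learn the equilibrium of a strongly monotone multi-cluster game with a moderate amount of communication. There are $N$ clusters of $n$ agents sharing a broadcast channel, and each cluster contains at most $b<n/2$ Byzantine agents. The honest costs are smooth, have condition number $\kappa$, and satisfy the standard redundancy condition that makes the equilibrium identifiable. For interior equilibria, a sharp threshold is found at $\kappa=(n-b)/b$. Below it, gradient clipping attains dynamic regret of the order of one plus the path length, uniformly in $N$. Above it, every algorithm has linear worst-case regret until $2^{\Omega(N)}$ bits have been exchanged. This holds for static games in which every choice of one honest agent per cluster already gives a strongly monotone game with the correct equilibrium and a condition number independent of $N$. For such games, $2^{\mathcal O(N)}$ bits suffice. With active convex coupled constraints, a second algorithm attains the same path-length bound for regret and constraint violation when $\kappa<(n-b)/(\sqrt2\,b)$, using one gradient per agent and round but unrestricted local computation. In terms of gradient evaluations, the factor $\sqrt2$ is optimal as $b/n\to0$.
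\end{abstract}

\section{Introduction}
Generalized Nash equilibrium (GNE) problems describe decision makers that compete for shared resources, as in power systems and commodity markets. In a multi-cluster game, each competitor is a group of cooperating agents, and each agent knows only its own part of the group's cost. When the pseudogradient is strongly monotone and Lipschitz continuous, projected pseudogradient steps converge at a linear rate that does not depend on the number of clusters \cite{Facchinei_2003}. Online versions, in which the costs change and are revealed after each decision, were considered in \cite{Yu_2023}.

The picture changes when some agents are Byzantine. In distributed optimization, the minimizer of the honest costs cannot be recovered in general \cite{Su_2021}. Heterogeneous costs cause an error floor and a reduced breakdown point \cite{Allouah_2023}, as well as linear regret for robust online gradient descent \cite{Dong_2024}. Exact recovery is possible precisely under a redundancy condition \cite{Gupta_2020}. Under that condition, a search over subsets of agents tolerates any Byzantine minority, whereas the guarantees for inexpensive gradient filters require the Byzantine fraction to be small relative to the inverse condition number \cite{Gupta_2019,Gupta_2020,Liu_2021}.

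Less is known for games. Resilient Nash equilibrium seeking with an observation graph was studied in \cite{Gadjov_2023}, and variational inequalities shared by one group of workers were studied in \cite{Tupitsa_2023}. Liu, Wen, Chen and Hong \cite{Liu_2025} formulated online multi-cluster games with a Byzantine budget in each cluster, introduced the resilient regret and constraint violation used below, and argued that coupling makes games harder to protect than optimization problems. Exponential communication bounds are known for general finite games without faults \cite{Hart_2010,Babichenko_2017}, but they do not apply to strongly monotone games.

\begin{table*}[t]
\centering
\caption{Position of this paper among related results}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
References & Problem type & Condition on honest costs & Type of result\\
\midrule
\cite{Gupta_2019,Gupta_2020,Liu_2021} & Optimization & Redundancy & Subset search, and sufficient conditions for filters\\
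\cite{Allouah_2023} & Optimization & Gradient dissimilarity & Error floor and breakdown point\\
\cite{Tupitsa_2023} & Variational inequalities & Bounded heterogeneity & Convergence up to a heterogeneity error\\
\cite{Hart_2010,Babichenko_2017} & Finite games without faults & No monotonicity & Exponential communication\\
\cite{Liu_2025} & Online multi-cluster games & Strong monotonicity & Resilient metrics and an algorithm (see Section \ref{sec.noredundancy})\\
This paper & Online multi-cluster games & Strong monotonicity, redundancy & Threshold between polynomial and exponential cost\\
\bottomrule
\end{tabular}
\end{table*}

Taking \cite{Liu_2025} as its starting point, this paper determines when an identifiable equilibrium can also be learned quickly. All results concern strongly monotone, smooth and redundant games with a broadcast channel, $N$ clusters of size $n$, and at most $b<n/2$ Byzantine agents per cluster. The condition number $\kappa$ is defined in Assumption \ref{as.monotone}. The contributions are as follows.
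\begin{itemize}
\item[1)] If $\kappa>(n-b)/b$, every algorithm needs $2^{\Omega(N)}$ bits of communication to avoid linear regret, even if each agent knows its own cost completely. With unlimited communication and oracle access to the costs, $2^{\Omega(N)}$ evaluations are needed. The hard games are static, have interior equilibria, and are so redundant that any one honest agent per cluster determines the equilibrium. For one cluster, such redundancy removes all need for communication. For $N$ clusters, it yields an upper bound $2^{\mathcal O(N)}$.
\item[2)] If $\kappa<(n-b)/b$ and the equilibria are interior, the clipping filter of \cite{Gupta_2019} attains regret and constraint violation $\mathcal O(1+\Phi(T))$, where $\Phi(T)$ is the path length. Hence no algorithm with subexponential communication has a larger threshold than this simple filter.
\item[3)] For arbitrary convex coupled constraints, a new update attains the same bounds when $\kappa<(n-b)/(\sqrt2\,b)$. It uses one gradient per agent and round, but is not claimed to be computationally efficient. An exponential lower bound on evaluations shows that $\sqrt2$ cannot be improved as $b/n\to0$.
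\end{itemize}

Table \ref{tab:comparison} compares these results with earlier ones. Section \ref{sec.problem} sets up the problem, and Section \ref{sec.algorithm} describes the algorithms. Section \ref{sec.results} states the results, Section \ref{sec.examples} gives examples, and Section \ref{sec.conclusion} concludes. Proofs are collected in the Appendix.

{\bf Notations}. Write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $P_X$ the projection onto a closed convex set $X$, $col(\cdot)$ a stacked vector, and $[\cdot]_+$ the componentwise positive part. The vectors $\bm e_k$ and $\bm 1$ are the $k$th unit vector and the all-ones vector.

\section{Problem Formulation}\label{sec.problem}
\subsection{Communication Structure}
Agent $j\in[n]$ of cluster $i\in[N]$ is denoted by $(i,j)$. The honest agents of cluster $i$ form a fixed, unknown set $\cH_i$ with $|\cH_i|\ge n-b$, where $1\le b<n/2$. Let
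\[
\cH=(\cH_1,\dots,\cH_N),\qquad \beta=\frac{b}{n-b}<1 .
\]
In each round, every agent broadcasts one message. A Byzantine message is arbitrary, but all honest agents receive the same copy. If $n>3b$, this channel can be emulated by several message exchanges on any undirected graph of connectivity at least $2Nb+1$ \cite{Dolev_1982}.

A \emph{selection} is a tuple $C=(C_1,\dots,C_N)$ of nonempty subsets of $[n]$. It is \emph{honest} if $C_i\subseteq\cH_i$ for all $i$, \emph{large} if $|C_i|\ge n-2b$ for all $i$, and a \emph{delegation} if every $C_i$ is a singleton. For a family of vectors $a=(a_{ij})$, define
\[
a_C=col\Big(\frac1{|C_i|}\sum_{j\in C_i}a_{ij}\Big)_{i\in[N]},\quad
|a|_C^2=\sum_{i=1}^N\max_{j\in C_i}\|a_{ij}\|^2 .
\]

\subsection{Online Multi-cluster Games}
Agent $(i,j)$ chooses $x_{ij}\in\Omega_{ij}\subset\mathbb R^d$. Let $x_i=col(x_{ij})_j$, $x=col(x_i)_i$ and $\Omega=\prod_{i,j}\Omega_{ij}$. After the decisions of round $t$, an honest agent learns its local cost $f_{ij,t}(x)$ and the common constraint function $G_t(x)$. These may be expectations of random functions. As in the analysis of \cite{Liu_2025}, the expectations are assumed to be computable. Cluster $i$ minimizes
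\[
F_{i,t}(x)=\frac1{|\cH_i|}\sum_{j\in\cH_i}f_{ij,t}(x)
\]
over $x_i$, subject to $x\in\Xi_t=\{x\in\Omega:G_t(x)\le\bm0\}$.

Let $g_{ij,t}=\nabla_{x_i}f_{ij,t}$ and $g_t=(g_{ij,t})$. Each honest selection $C$ defines a game with pseudogradient $g_{C,t}$. The pseudogradient of the actual game is $\mathbb F_t=g_{\cH,t}$.

\begin{assumption}\label{as.basic}\rm
The sets $\Omega_{ij}$ are compact and convex, and $\|x\|\le R$ on $\Omega$. Each $G_t$ is componentwise convex and $l_g$-Lipschitz, and $\Xi_t$ is nonempty. Each honest cost is convex and continuously differentiable in $x_i$, and $|g_t(x)|_{\cH}\le\Gamma$ on $\Omega$.
\end{assumption}

\begin{assumption}\label{as.monotone}\rm
On $\Omega$, the map $\mathbb F_t$ is $\sigma$-strongly monotone, and $g_{C,t}$ is $L$-Lipschitz for every honest delegation $C$. The condition number is $\kappa=L/\sigma$.
\end{assumption}

The Lipschitz condition is equivalent to
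\begin{equation}\label{eq.lip}
|g_t(x)-g_t(y)|_{\cH}\le L\|x-y\| .
\end{equation}
For $N=1$, it says that each honest cost is $L$-smooth. The target is the variational GNE $x_t^*\in\Xi_t$, which is the unique solution of
\begin{equation}\label{eq.vi}
\ip{\mathbb F_t(x_t^*)}{x-x_t^*}\ge0\quad\text{for all }x\in\Xi_t .
\end{equation}
It is called \emph{interior} if it lies in the interior of $\Xi_t$.

The next assumption is the redundancy condition of \cite{Gupta_2020}, imposed cluster by cluster. Section \ref{sec.noredundancy} shows that it cannot be omitted.

\begin{assumption}\label{as.redundant}\rm
For every large honest selection $C$, the point $x_t^*$ remains the unique solution of \eqref{eq.vi} when $\mathbb F_t$ is replaced by $g_{C,t}$.
\end{assumption}

The main lower bound holds under a much stronger promise.

\begin{definition}\rm
The game is \emph{$\sigma_0$-fully redundant}, with $\sigma_0>0$, if every $x_t^*$ is interior and, for every honest delegation $C$, the map $g_{C,t}$ is $\sigma_0$-strongly monotone on $\Omega$ and vanishes at $x_t^*$.
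\end{definition}

The pseudogradient of any honest selection is an average of those of honest delegations. Thus full redundancy implies Assumption \ref{as.redundant}.

\subsection{Performance Metrics}
The resilient regret and constraint violation of \cite{Liu_2025} are
\begin{align*}
\Reg&=\sum_{t=1}^T\sum_{i=1}^N\sum_{j\in\cH_i}\big(F_{i,t}(x_{ij,t},x^*_{-ij,t})-F_{i,t}(x_t^*)\big),\\
\CV&=\sum_{t=1}^T\big\|[G_t(x^*_{\cH,t})]_+\big\| .
\end{align*}
Here $x^*_{-ij,t}$ lists the equilibrium decisions of all agents other than $(i,j)$. The profile $x^*_{\cH,t}$ combines the actual decisions of the honest agents with the equilibrium decisions of the others. The path length is $\Phi(T)=\sum_{t<T}\|x^*_{t+1}-x^*_t\|$.

\begin{definition}\rm
An algorithm has \emph{communication budget} $W$ if each agent following it broadcasts a string of $W$ bits per round. Access to the agent's own cost is unrestricted. It has \emph{evaluation budget} $W$ if each such agent accesses its cost only through values and derivatives at no more than $W$ points of $\Omega$ per round. Messages are then unrestricted.
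\end{definition}

Budgets are respected on every input. Algorithms may use shared randomness and unlimited computation, and may know $T$ and all constants in the assumptions.

\section{Algorithm Development}\label{sec.algorithm}
All honest agents maintain the same profile $x_t\in\Omega$ and play their own components of it. They then broadcast \emph{reports} $\tilde g_{ij,t}$, obtained by rounding $g_{ij,t}(x_t)$ so that
\begin{equation}\label{eq.round}
|\tilde g_t-g_t(x_t)|_{\cH}\le\varepsilon\triangleq1/T .
\end{equation}
This takes one evaluation and $\mathcal O(nd\log(ndNT))$ bits per agent and round. All three algorithms below have these budgets.

\subsection{Gradient Clipping}
Let $\rho_{i,t}$ be the $(b+1)$th largest report norm in cluster $i$. Following \cite{Gupta_2019}, every longer report is shortened to this length, while the other reports are unchanged. Denote the results by $\bar g_{ij,t}$. The update is
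\begin{equation}\label{eq.clip}
\hat g_{i,t}=\frac1{n-b}\sum_{j=1}^n\bar g_{ij,t},\qquad
x_{t+1}=P_\Omega[x_t-\gamma\hat g_t],
\end{equation}
where $\hat g_t=col(\hat g_{i,t})_i$ and $\gamma=(\sigma-\beta L)/L^2$.

\subsection{A Minimax Step for Active Constraints}
At a boundary equilibrium, honest gradients need not vanish or agree, so clipping can leave a bias. The second update instead approaches all equilibria that the reports allow.

Call $y\in\Xi_t$ \emph{plausible} if there are a selection $H$ with all $|H_i|\ge n-b$ and vectors $\delta_{ij}$, $j\in H_i$, such that $e=y-x_t$ satisfies
\begin{align}
&|\delta|_H\le L\|e\|+\varepsilon,\quad
\ip{\delta_H}{e}\ge\sigma\|e\|^2-\varepsilon\|e\|,\label{eq.pl1}\\
&\ip{\tilde g_{C,t}+\delta_C}{y'-y}\ge0\label{eq.pl2}
\end{align}
for all $y'\in\Xi_t$ and all large $C$ with $C_i\subseteq H_i$. Let $Y_t$ be the set of plausible points, and let $\alpha=1/\kappa-\sqrt2\beta$. The update is
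\begin{equation}\label{eq.minimax}
\begin{aligned}
x_{t+1}&=\arg\min_{z\in\Xi_t}\ \sup_{y\in Y_t}\Psi_t(z,y),\\
\Psi_t(z,y)&=\|z-y\|^2-(1-\alpha^2/2)\|x_t-y\|^2 .
\end{aligned}
\end{equation}
The objective is strongly convex, so all honest agents obtain the same point.

\begin{algorithm}
\caption{Resilient tracking, as run by honest agent $(i,j)$}
\textbf{Initialize:} a common $x_1\in\Omega$.

\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Play $x_{ij,t}$, and receive $f_{ij,t}$ and $G_t$.
\item Broadcast $\tilde g_{ij,t}$ and collect all reports.
\item Compute $x_{t+1}$ by \eqref{eq.clip} (\textbf{Option I}) or \eqref{eq.minimax} (\textbf{Option II}).
\end{enumerate}
\textbf{end for}
\end{algorithm}

\subsection{Search over Delegations}\label{sec.search}
For fully redundant games, consider the $P=(b+1)^N$ delegations formed from the first $b+1$ agents of each cluster. At least one is honest. Keep a point $X^C\in\Omega$ for each, and divide time into epochs of $P$ rounds, one for each delegation.

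In the round $t$ assigned to $C$, all agents report their gradients at $X^C$, with the accuracy in \eqref{eq.round}. This point receives the score $(\sum_i\rho_{i,t}^2)^{1/2}$. Then $X^C$ is replaced by $P_\Omega[X^C-(\sigma_0/L^2)\tilde g_{C,t}]$. Throughout the next epoch, the agents play the point that received the least score. In the first epoch, they play any fixed point of $\Omega$.

\section{Main Results}\label{sec.results}
The upper bounds are stated first. Their hidden constants depend only on $\beta,\sigma,L,R,\Gamma,l_g$ and, where it appears, $\sigma_0$. In particular, they do not depend on $N$.

\begin{lemma}\label{lem.track}\rm
Let Assumptions \ref{as.basic}--\ref{as.monotone} hold, and let the honest agents play their components of $x_t\in\Omega$. With $D_T=\sum_{t=1}^T\|x_t-x_t^*\|$, one has
\[
\Reg\le(\Gamma+LR)D_T,\qquad \CV\le l_gD_T .
\]
If $\|x_{t+1}-x_t^*\|\le(1-a)\|x_t-x_t^*\|+a'\varepsilon$ for all $t$, with $a\in(0,1]$ and $a'\ge0$, then $D_T\le(2R+\Phi(T)+a')/a$.
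\end{lemma}

\begin{theorem}\label{th.clip}\rm
Under Assumptions \ref{as.basic}--\ref{as.redundant}, suppose that every $x_t^*$ is interior and $\kappa<(n-b)/b$. Then, under any attack, Option I ensures that $\Reg$ and $\CV$ are at most $\mathcal O(1+\Phi(T))$.
\end{theorem}
{\bf Proof.} See Appendix \ref{ap.clip} for both statements.\done

\begin{theorem}\label{th.minimax}\rm
Under Assumptions \ref{as.basic}--\ref{as.redundant}, suppose that $\kappa<(n-b)/(\sqrt2\,b)$. Then, under any attack, Option II ensures that $\Reg$ and $\CV$ are at most $\mathcal O(1+\Phi(T))$, whether or not constraints are active.
\end{theorem}
{\bf Proof.} See Appendix \ref{ap.minimax}.\done

The next theorem is the central result. It shows that the threshold in Theorem \ref{th.clip} applies to all algorithms with subexponential budgets.

\begin{theorem}\label{th.lower}\rm
Fix $1\le b<n/2$ and $\sigma,L>0$ with $\kappa>(n-b)/b$. There are positive constants $c,c',\sigma_0,R,\Gamma,l_g$, independent of $N$, such that the following holds for all sufficiently large $N$. For every algorithm with communication budget $W\ge1$, or with evaluation budget $W\ge1$, and every $T\le2^{cN}/W$, there is a game on which
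\[
\E[\Reg]\ge c'T .
\]
This game satisfies Assumptions \ref{as.basic}--\ref{as.redundant} and is $\sigma_0$-fully redundant. It is time-invariant, has $d=1$, and has no coupled constraints. Its Byzantine agents simply run the algorithm with fixed convex quadratic costs.
\end{theorem}
{\bf Proof.} See Appendix \ref{ap.lower}.\done

\begin{remark}\rm
In the hard game, the equilibrium is a codeword that lists the Byzantine agents. Two families of clusters hold private sets of codewords, and the equilibrium is the only common element. An honest delegation supplies a small bias toward that element, which feedback between the clusters amplifies. Without knowing an honest delegation, the agents must solve a set intersection problem. The main difficulty is to obtain this amplification while keeping every honest delegation strongly monotone and keeping $\kappa$ arbitrarily close to $(n-b)/b$.
\end{remark}

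Active constraints lower the threshold for evaluations.

\begin{theorem}\label{th.lower2}\rm
Fix an integer $q\ge3$, sizes $n\ge2qb$, and $\sigma,L>0$ with
\begin{equation}\label{eq.second}
\kappa>1+\frac{n-2b}{b}\sqrt{\frac{q}{2(q-1)}} .
\end{equation}
There are positive constants $c,c',R,\Gamma,l_g$, independent of $N$, such that the following holds for all sufficiently large $N$. For every algorithm with evaluation budget $W\ge1$ and every $T\le2^{cN}/W$, some time-invariant game with affine coupled constraints satisfies Assumptions \ref{as.basic}--\ref{as.redundant} and gives $\E[\Reg]\ge c'T$.
\end{theorem}
{\bf Proof.} See Appendix \ref{ap.lower2}.\done

For $q=\lfloor n/(2b)\rfloor$, the right side of \eqref{eq.second} equals $(n-b)/(\sqrt2\,b)+\mathcal O(1)$. Thus Theorems \ref{th.minimax} and \ref{th.lower2} locate the constrained threshold for evaluations up to an absolute additive constant.

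\begin{theorem}\label{th.search}\rm
Under Assumptions \ref{as.basic}--\ref{as.monotone} and $\sigma_0$-full redundancy, for any $\kappa$ and any attack, the algorithm of Section \ref{sec.search} ensures that $\Reg$ and $\CV$ are at most $\mathcal O((b+1)^N(1+\Phi(T)))$.
\end{theorem}
{\bf Proof.} See Appendix \ref{ap.search}.\done

\begin{remark}\rm
Consider static $\sigma_0$-fully redundant games with all parameters other than $N$ fixed. If $\kappa<(n-b)/b$, a total of $\mathcal O(N\log N)$ bits brings the average regret below any fixed positive constant. If $\kappa>(n-b)/b$ and the other constants are those of Theorem \ref{th.lower}, reaching average regret $c'/2$ takes $2^{\Theta(N)}$ bits. The exponent obtained in the lower bound is very small and has not been optimized.
\end{remark}

\section{Examples}\label{sec.examples}
\subsection{A Game without Redundancy}\label{sec.noredundancy}
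This example uses the standard indistinguishability argument \cite{Su_2021,Gupta_2020}. Take $N=2$, $n=5$, $b=d=1$, $\Omega_{ij}=[-1,1]$ and $G_t\equiv-1$. Let $f_{ij,t}(x)=\frac12\|x_i-p_j\bm1\|^2$ with $p=(-1,0,0,0,1)$, and let all agents run the given algorithm.

If agent $1$ of each cluster is Byzantine, the equilibrium is $\frac14\bm1$. If agent $5$ is Byzantine, it is $-\frac14\bm1$. The two executions have the same distribution. Averaged over the two cases, agent $(1,3)$ contributes $\frac12(x_{13,t}^2+\frac1{16})$ to the regret in round $t$, and all other contributions are nonnegative. Hence $\E[\Reg]\ge T/32$ in one case.

On complete graphs, this example meets the assumptions that \cite{Liu_2025} places on the game and the network. The sublinear regret bound stated there therefore needs an additional hypothesis.

\subsection{Thresholds for Given Cluster Sizes}
Table \ref{tab:values} evaluates the theorems for the cluster sizes and Byzantine budgets of the market games in \cite{Liu_2025}. The last column gives an interval containing the threshold for evaluations when constraints may be active. The entries are rounded values of the formulas above.

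\begin{table}[h]
\centering
\caption{Thresholds for $\kappa$ as $N\to\infty$}
\label{tab:values}
\begin{tabular}{ccc}
\toprule
$(n,b)$ & Interior equilibria & Active constraints allowed\\
\midrule
$(5,1)$ & $4$ & $[2.82,\ 4]$\\
$(20,3)$ & $5.67$ & $[4.00,\ 5.05]$\\
$(25,3)$ & $7.33$ & $[5.18,\ 6.18]$\\
$(55,3)$ & $17.33$ & $[12.25,\ 13.25]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec.conclusion}
For strongly monotone, smooth and redundant multi-cluster games with interior equilibria and a broadcast channel, the communication cost of Byzantine resilience changes from polynomial to exponential in the number of clusters at $\kappa=(n-b)/b$. Gradient clipping works throughout the range below this value, and even full redundancy does not extend the range. For evaluations, active constraints reduce the threshold by a factor tending to $\sqrt2$ as $b/n\to0$. The case of equality, the exact constrained threshold for given $n$ and $b$, and an efficient implementation of Option II remain open.

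\appendices
\section{Proofs of Lemma \ref{lem.track} and Theorem \ref{th.clip}}\label{ap.clip}
\emph{Lemma \ref{lem.track}.} Let $e=x_t-x_t^*$. Since $\mathbb F_t$ is $L$-Lipschitz, the regret term of agent $(i,j)$ is at most
\[
\ip{\nabla_{x_{ij}}F_{i,t}(x_t^*)}{e_{ij}}+\tfrac L2\|e_{ij}\|^2 .
\]
The sum over honest agents is at most $\Gamma\|e\|+\frac L2\|e\|^2\le(\Gamma+LR)\|e\|$. Since $G_t(x_t^*)\le\bm0$, the violation in round $t$ is at most $l_g\|e\|$. Finally, add $\|x_{t+1}^*-x_t^*\|$ to the assumed inequality and sum over $t<T$. This gives $D_T-2R\le(1-a)D_T+\Phi(T)+a'$.\done

\emph{Theorem \ref{th.clip}.} The index $t$ is dropped where convenient. At an interior equilibrium, Assumption \ref{as.redundant} gives $\sum_{j\in C_i}g_{ij}(x^*)=0$ for every honest set $C_i$ of size $n-2b$ or $n-2b+1$. Subtracting two such sums shows that $g_{ij}(x^*)=0$ for each honest agent. By \eqref{eq.lip} and \eqref{eq.round},
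\begin{equation}\label{eq.small}
|\tilde g|_{\cH}\le L\|e\|+\varepsilon .
\end{equation}

Fix a cluster with $k\le b$ Byzantine agents. Let $r_i$ be its largest honest report norm, and let $a=(n-b)/(n-k)\le1$. One of the $b+1$ longest reports is honest, so $\rho_i\le r_i$. For honest $j$,
\[
\|\bar g_{ij}-a\tilde g_{ij}\|\le(1-a)\rho_i+[\|\tilde g_{ij}\|-\rho_i]_+ .
\]
At most $b$ reports are shortened. Consequently,
\begin{align*}
&\Big\|\sum_{j=1}^n\bar g_{ij}-a\sum_{j\in\cH_i}\tilde g_{ij}\Big\|\\
&\qquad\le(b-k)\rho_i+b(r_i-\rho_i)+k\rho_i=br_i .
\end{align*}
Dividing by $n-b$ and stacking gives $\|\hat g-\tilde g_{\cH}\|\le\beta|\tilde g|_{\cH}$. With \eqref{eq.small}, it follows that $\|\hat g-\mathbb F(x)\|\le\beta L\|e\|+2\varepsilon$. Strong monotonicity and $\mathbb F(x^*)=0$ now yield
\begin{align*}
\|x_{t+1}-x_t^*\|
&\le\big(\sqrt{1-2\gamma\sigma+\gamma^2L^2}+\gamma\beta L\big)\|e\|+2\gamma\varepsilon\\
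&\le\Big(1-\frac{(\sigma-\beta L)^2}{2L^2}\Big)\|e\|+2\gamma\varepsilon ,
\end{align*}
where $\sqrt{1+s}\le1+s/2$ was used. Lemma \ref{lem.track} completes the proof.\done

\section{Proof of Theorem \ref{th.minimax}}\label{ap.minimax}
The argument with two independent copies is modeled on classical extension proofs for monotone maps \cite{Minty_1970}.

The point $x_t^*$ is plausible, with $H=\cH$ and $\delta_{ij}=g_{ij,t}(x_t^*)-\tilde g_{ij,t}$. Indeed, \eqref{eq.pl1} follows from Assumption \ref{as.monotone} and \eqref{eq.round}, and \eqref{eq.pl2} follows from Assumption \ref{as.redundant}.

Fix a witness $(H,\delta)$ for each plausible point. Draw $y,y'$ independently from any finitely supported distribution on $Y_t$, and mark the quantities belonging to $y'$ by primes. Put $\bar e=\E e$ and $\varrho^2=\E\|e\|^2$.

The selection $C_i=H_i\cap H_i'$ is large. Adding the inequalities \eqref{eq.pl2} for $y$ and $y'$ cancels the reports and gives $\ip{\delta_C-\delta'_C}{e-e'}\le0$. By symmetry,
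\begin{equation}\label{eq.pair}
\E\ip{\delta_C}{e-e'}\le0 .
\end{equation}
Moreover, $|C_i|\ge|H_i|-b\ge(1-\beta)|H_i|$. Thus each block of $\delta_H-(1-\beta)\delta_C$ is a combination of the $\delta_{ij}$, $j\in H_i$, with nonnegative coefficients summing to $\beta$. The norm of this vector is therefore at most $\beta|\delta|_H$. Using \eqref{eq.pair}, \eqref{eq.pl1} and $\E\|e-e'\|^2\le2\varrho^2$, one obtains
\[
\E\ip{\delta_H}{e-e'}\le\sqrt2\beta(L\varrho+\varepsilon)\varrho .
\]
On the other hand, independence and \eqref{eq.pl1} give
\[
\E\ip{\delta_H}{e-e'}\ge\sigma\varrho^2-\varepsilon\varrho-(L\varrho+\varepsilon)\|\bar e\| .
\]
Since $\|\bar e\|\le\varrho$ and $\sqrt2\beta<1/\kappa\le1$, these inequalities imply $\alpha\varrho\le\|\bar e\|+3\varepsilon/L$. For $z=\E y\in\Xi_t$, it follows that
\[
\E\Psi_t(z,y)=\alpha^2\varrho^2/2-\|\bar e\|^2\le9\varepsilon^2/L^2 .
\]

For a finite subset of $Y_t$, the function $\E\Psi_t(z,y)$ is convex and continuous in $z$ and linear in the distribution. The minimax theorem therefore gives one $z\in\Xi_t$ with $\Psi_t(z,y)\le9\varepsilon^2/L^2$ on that subset. By compactness of $\Xi_t$, one $z$ works for all of $Y_t$. Hence $\Psi_t(x_{t+1},x_t^*)\le9\varepsilon^2/L^2$, and
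\[
\|x_{t+1}-x_t^*\|\le(1-\alpha^2/4)\|x_t-x_t^*\|+3\varepsilon/L .
\]
Lemma \ref{lem.track} completes the proof.\done

\section{A Code for the Lower Bounds}\label{ap.code}
Hiding a direction from a local oracle is a classical technique \cite{Nemirovski_1983}. Encoding a set by thresholded correlations with nearly orthogonal vectors appears, for example, in \cite{Feldman_2016}. Here the vectors will also encode the Byzantine agents.

Fix $q\ge3$ and $\theta\in(0,1/16]$, and put $\eta=1/(q-1)$. The vectors
\[
v_k=\sqrt{q/(q-1)}\,(\bm e_k-\bm1/q)\in\mathbb R^q,\qquad k\in[q],
\]
have unit length, sum to zero, and satisfy $\ip{v_k}{v_l}=-\eta$ for $k\ne l$. A word $a\in[q]^m$ defines the unit vector
\[
u_a=m^{-1/2}col(v_{a_1},\dots,v_{a_m}) .
\]
Each coordinate of $u_a$ equals one of two numbers $c_+$ and $c_-$, which do not depend on $a$. All these vectors lie in the interior of
\[
\cX=[-2/\sqrt m,\,2/\sqrt m]^{qm},
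\]
and $\|x\|^2\le4q$ on $\cX$. Set
\[
K=8q/\theta^2,\qquad \mu=\theta/K,\qquad M=\lfloor\exp(\mu^2m/4)\rfloor .
\]
A vector $u$ is called \emph{active at} $x$ if $\ip xu\ge\theta$.

\begin{lemma}\label{lem.code}\rm
There is a set $\cU$ of $M$ vectors of the form $u_a$, called codewords, with $|\ip u{u'}|\le\mu$ for distinct $u,u'\in\cU$. At most $K$ codewords are active at any $x\in\cX$.
\end{lemma}
{\bf Proof.} Choose $M$ words independently and uniformly. Each pairwise inner product is an average of $m$ independent, centered variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\mu$ with probability at most $2\exp(-\mu^2m/2)$. A union bound proves the first claim.

If $k$ codewords are active at $x$, the Cauchy--Schwarz inequality applied to their sum gives
\[
k^2\theta^2\le4q(k+k^2\mu)\le4qk+k^2\theta^2/2 .
\]
Hence $k\le K$.\done

Fix a smooth function $\psi$ with $\psi=0$ on $(-\infty,\theta]$, $\psi(1)=1$ and $0\le\psi'\le1+2\theta$. It exists because $(1+2\theta)(1-\theta)>1$.

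\begin{lemma}\label{lem.hide}\rm
Consider cost families indexed by $u\in\cU$, and a reference family independent of $u$. Suppose that each point of $\Omega$ determines two vectors in $\cX$, and that the two families agree near that point unless $u$ is active at one of these vectors. Let $u$ be uniform in $\cU$, and let all agents run an algorithm making at most $Z$ evaluations in total. Then $u$ is active at any given output $p\in\cX$ of the algorithm with probability at most $K(2Z+1)/M$.
\end{lemma}
{\bf Proof.} Fix the randomness and run the algorithm on the reference family. At most $K(2Z+1)$ codewords are active at its queries or its output. For every other $u$, induction over the queries shows that the run on family $u$ is identical.\done

\section{Proof of Theorem \ref{th.lower}}\label{ap.lower}
Use Appendix \ref{ap.code} with
\[
q=\lceil n/b\rceil,\qquad \theta=\eta^4/3000,\qquad m=\lfloor N/(2q+1)\rfloor .
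\]
Note that $3\le q\le n$. Let $S_1,S_2\subseteq\cU$ have exactly one common element $u^*=u_a$.

\subsection{A Strongly Monotone Feedback Loop}
For $S\subseteq\cU$, $k\in[q]$ and $z_i\in\mathbb R^q$, define
\begin{align*}
\Theta_S(x)&=\sum_{u\in S}\psi(\ip xu)\,u,\\
Q_k(z_i)&=z_i-\big(\ip{v_k}{z_i}+\eta/\sqrt m\big)v_k .
\end{align*}
The map $Q_k$ is the projection onto a hyperplane containing $v_l/\sqrt m$ for every $l\ne k$. For $w\in[q]^m$, let $Q_w(z)=col(Q_{w_i}(z_i))_i$, and define on $\cX^3$
\[
A_w(x,y,z)=\big(x-Q_w(z),\ y-\Theta_{S_1}(x),\ z-\Theta_{S_2}(y)\big).
\]

\begin{lemma}\label{lem.loop}\rm
If $w_i\ne a_i$ for all $i$, then $A_w$ vanishes at $(u^*,u^*,u^*)$ and is $3$-Lipschitz and $\theta$-strongly monotone on $\cX^3$.
\end{lemma}
{\bf Proof.} One has $Q_w(u^*)=u^*$. Since $\mu\le\theta$ and $\psi(1)=1$, also $\Theta_{S_1}(u^*)=\Theta_{S_2}(u^*)=u^*$. This proves the first claim.

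Fix any point of $\cX^3$. Let $\Pi,J_1,J_2$ be the Jacobians of $Q_w,\Theta_{S_1},\Theta_{S_2}$ there. The matrix $\Pi$ is an orthogonal projection, and $\|\Pi u^*\|^2=1-\eta^2$. For $k=1,2$, write $J_k=U_kD_kU_k^\top$. The columns of $U_k$ are the active members of $S_k$, and $D_k$ is diagonal with entries in $[0,1+2\theta]$. Lemma \ref{lem.code} gives $\|U_k\|^2\le1+K\mu=1+\theta$. Therefore
\begin{equation}\label{eq.J}
\|J_k\|\le1+4\theta\le1.01,
\end{equation}
which proves the Lipschitz bound.

All entries of $U_2^\top U_1$ have absolute value at most $\mu$, except possibly one entry equal to $1$, which comes from $u^*$. With that entry set to zero, the matrix has norm at most $K\mu=\theta$. Hence
\[
J_2J_1=\chi u^*u^{*\top}+E,\quad 0\le\chi\le1+5\theta,\quad\|E\|\le2\theta .
\]
It follows that
\begin{equation}\label{eq.gain}
\|\Pi J_2J_1\|\le(1+5\theta)(1-\eta^2/2)+2\theta\le1-\eta^2/4 .
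\end{equation}

Let $h=(h_1,h_2,h_3)$ be any direction. Its image under the Jacobian of $A_w$ is
\[
r=(h_1-\Pi h_3,\ h_2-J_1h_1,\ h_3-J_2h_2).
\]
Substitution gives $(I-\Pi J_2J_1)h_1=r_1+\Pi r_3+\Pi J_2r_2$, whose right side has norm at most $2\|r\|$. By \eqref{eq.gain}, $\|h_1\|\le8\|r\|/\eta^2$. Using \eqref{eq.J} and $\eta\le1/2$, one then gets $\|h_2\|,\|h_3\|\le9\|r\|/\eta^2$. Thus
\[
\|r\|^2\ge\eta^4\|h\|^2/250=12\theta\|h\|^2 .
\]
Also, \eqref{eq.J} gives $\|h-r\|^2\le(1+4\theta)^2\|h\|^2\le(1+9\theta)\|h\|^2$. Consequently,
\[
2\ip hr=\|r\|^2+\|h\|^2-\|h-r\|^2\ge3\theta\|h\|^2 .
\]
Integration along segments proves strong monotonicity.\done

\subsection{The Game}
Since $\beta\kappa>1$, one can fix $\tau>0$, independent of $N$, with
\begin{equation}\label{eq.tau}
\tau^2\le2\theta/9,\qquad 1+4\tau\le\kappa(\beta-4\tau).
\end{equation}
The game has three vectors of decisions, $\xi\in\tau\cX$ and $y,z\in\cX$. In this subsection and the next, $x$ denotes $\xi/\tau$.

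\emph{Seed clusters.} There are $m$ of these. The decisions of $q$ agents in seed cluster $i$ form the block $\xi_i$. Divide its $n$ agents into $q$ nonempty groups of size at most $b$. An agent in group $k$ has cost
\[
\tfrac12\|\xi_i-\tau Q_k(z_i)\|^2 .
\]
Group $a_i$ is Byzantine.

\emph{Register clusters.} There is one for each of the $2qm$ scalar coordinates of $y$ and $z$. In the cluster of $[y]_k$, there are $b$ \emph{anchors} with cost $\frac12([y]_k-c_+)^2$ and $b$ anchors with cost $\frac12([y]_k-c_-)^2$. The remaining $n-2b\ge1$ agents are \emph{followers}, with cost
\[
\tfrac{\tau^2}2\big([y]_k-[\Theta_{S_1}(\xi/\tau)]_k\big)^2 .
\]
The coordinate $[y]_k$ is the decision of a follower. The $b$ anchors whose target differs from $[u^*]_k$ are Byzantine. The cluster of $[z]_k$ is defined in the same way, with $z$ in place of $y$ and $\Theta_{S_2}(y)$ in place of $\Theta_{S_1}(\xi/\tau)$.

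Any remaining clusters are honest. Every decision not used above lies in $[-(nN)^{-1/2},(nN)^{-1/2}]$, and half its square is added to all costs in its cluster. These coordinates contribute a decoupled identity block to each pseudogradient and are omitted below. Set $G_t\equiv-1$.

All costs are smooth and are convex in the decision of their own cluster. The set $\Omega$ has radius at most $\sqrt{12q+1}$. The costs in the $y$-clusters depend only on $S_1$, and all other costs depend only on $S_2$. In particular, no knowledge of $u^*$ is needed to specify any cost, and the costs are also defined when $S_1\cap S_2=\emptyset$.

\subsection{Verification of the Assumptions}
Write $p=(y,z)$, $p^*=(u^*,u^*)$ and $A_w=(A_w^x,A_w^p)$. An honest delegation determines a word $w$ with $w_i\ne a_i$ for all $i$. It also determines the diagonal projection $D$ onto those coordinates of $p$ whose delegates are anchors. Its pseudogradient is
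\[
g(\xi,p)=\big(\tau A_w^x,\ D(p-p^*)+\tau^2(I-D)A_w^p\big),
\]
with $A_w$ evaluated at $(x,p)$. By Lemma \ref{lem.loop}, it vanishes at the interior point $(\tau u^*,p^*)$.

Let $\Delta$ denote differences between two points. Put $s=\|(\Delta\xi,\Delta p)\|$ and $h=\|(\Delta x,\Delta p)\|$, so that $s\le h\le s/\tau$. Lemma \ref{lem.loop} and \eqref{eq.tau} give
\begin{align*}
\ip{\Delta g}{(\Delta\xi,\Delta p)}
&\ge\tau^2\theta h^2-3\tau^2h\|D\Delta p\|+\|D\Delta p\|^2\\
&\ge\tau^2(\theta-9\tau^2/4)h^2\ \ge\ \tfrac12\tau^2\theta s^2 .
\end{align*}
Thus the game is fully redundant, with a modulus independent of $N$.

Next, $\tau\Delta A_w^x=\Delta\xi-\tau\Pi\Delta z$. Therefore
\begin{equation}\label{eq.nearly}
\|\Delta g-(\Delta\xi,D\Delta p)\|\le\tau s+3\tau^2h\le4\tau s .
\end{equation}
Every honest delegation is consequently $(1+4\tau)$-Lipschitz. Since its pseudogradient has a zero in $\Omega$, its norm is bounded independently of $N$.

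The map $\mathbb F$ is the average of $g$ over a uniformly chosen honest delegation. Each register cluster has $b$ anchors among its $n-b$ honest agents, so $D$ averages to $\beta I$. Averaging \eqref{eq.nearly} shows that $\mathbb F$ is $(\beta-4\tau)$-strongly monotone.

By \eqref{eq.tau}, multiplying all costs by $L/(1+4\tau)$ gives Assumption \ref{as.monotone} with the prescribed $\sigma$ and $L$. This fixed factor is suppressed from now on.

\subsection{The Regret Bounds}
Let the Byzantine agents run the algorithm with their stated costs. There are no coupled constraints, so every regret term is nonnegative. The coordinates of $y$ belong to honest followers, and each has curvature at least $\beta$ in the cost of its cluster. Hence
\begin{equation}\label{eq.regretlow}
\Reg\ge\frac\beta2\sum_{t=1}^T\|y_t-u^*\|^2 .
\end{equation}
Choose $c>0$ such that $2^{cN}\le\sqrt M$ for all large $N$. The total number of bits, or of evaluations, is then at most $nN\sqrt M=o(M)$.

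\emph{Communication budget.} The unique disjointness theorem \cite{KS_1992,Razborov_1992} states the following. Two parties hold subsets of an $M$-element set and are promised that the subsets share at most one element. Any public-coin protocol deciding whether they intersect, with error at most $1/3$ on every such input, must exchange $\Omega(M)$ bits in the worst case.

Suppose that $\E[\Reg]\le\beta T/32$ on every game constructed above. Given $S_1$ and $S_2$, the first party simulates the $y$-clusters, and the second simulates all other clusters. They exchange all broadcasts. The first party then picks $t\in[T]$ uniformly and announces a codeword nearest to $y_t$. They declare an intersection exactly when this codeword lies in both sets.

For disjoint sets, the answer is always correct. For intersecting sets, \eqref{eq.regretlow} gives $\E\|y_t-u^*\|^2\le1/16$. By Markov's inequality, $\|y_t-u^*\|<1/2$ with probability at least $3/4$. Distinct codewords are more than $1$ apart, so $u^*$ is then announced. The protocol uses at most $nN\sqrt M+\lceil\log_2M\rceil+2=o(M)$ bits, which is impossible for large $N$.

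\emph{Evaluation budget.} Take $S_1=S_2=\{u^*\}$ with $u^*$ uniform in $\cU$, and use $S_1=S_2=\emptyset$ as the reference family. The costs agree near a point unless $u^*$ is active at $\xi/\tau$ or at $y$. If $\|y_t-u^*\|<1/2$, then $u^*$ is active at $y_t$. By Lemma \ref{lem.hide}, this has probability at most $1/2$ for each $t$ when $N$ is large. Thus \eqref{eq.regretlow} gives expected regret at least $\beta T/16$ on average over $u^*$, and hence for some $u^*$.\done

\section{Proof of Theorem \ref{th.lower2}}\label{ap.lower2}
Let $s=\sqrt{2q/(q-1)}$ be the distance between distinct $v_k$, and put
\[
\lambda=\frac{2b}{s(n-2b)},\quad \nu=\frac{qb}{s(n-qb)}<1,\quad \Lambda=\frac{2\lambda}\beta+3 .
\]
Condition \eqref{eq.second} reads $\kappa>1+1/\lambda$. Fix $\theta\in(0,1/16]$ with $\lambda+1+2\theta\le\kappa\lambda$. Use Appendix \ref{ap.code} with $m=\lfloor N/2\rfloor$, and let $u=u_a\in\cU$.

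\emph{The game.} There are two families of $m$ clusters, with decision vectors $y,y'\in\cX$. Each cluster has $q$ groups of $b$ agents and $n-qb\ge q$ followers. The block $y_i$ consists of the decisions of $q$ followers. An agent in cluster $i$ of the first family has cost
\[
\frac\lambda2\|y_i\|^2+\frac1{\sqrt m}\big\langle y_i,\ \Lambda p+\psi(\ip{y'}u)\,r\big\rangle,
\]
where
\[
(p,r)=\begin{cases}(v_k,\ (v_{a_i}-v_k)/s)&\text{in group }k,\\
(0,\ -\nu v_{a_i})&\text{for a follower.}\end{cases}
\]
Group $a_i$ is Byzantine and runs the algorithm with these costs. The coupled constraints are $\ip{v_k}{y_i}\ge-\eta/\sqrt m$ for all $k$ and $i$. They say that the component of $\sqrt m\,y_i$ orthogonal to $\bm1$ lies in the convex hull of the $v_k$.

The second family is obtained by exchanging $y$ and $y'$. Unused decisions and a possible remaining cluster are treated as in Appendix \ref{ap.lower}, with curvature $\lambda$. Assumption \ref{as.basic} holds with constants independent of $N$.

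\emph{Conditioning.} Since $\|r\|\le1$ for every agent, each honest delegation is $(\lambda+1+2\theta)$-Lipschitz. Over the honest agents of cluster $i$, the vectors $p$ sum to $-bv_{a_i}$, and the vectors $r$ sum to
\[
\big(qb/s-(n-qb)\nu\big)v_{a_i}=0 .
\]
Therefore $\mathbb F(y,y')=(\lambda y-\beta\Lambda u,\ \lambda y'-\beta\Lambda u)$, which is $\lambda$-strongly monotone. A fixed rescaling of the costs gives Assumption \ref{as.monotone}.

\emph{Redundancy.} A large honest selection omits at most $b$ honest agents per cluster. Its average of $r$ therefore has norm at most $b/(n-2b)=\lambda s/2$. Since $(1+2\theta)s/2\le9\sqrt3/16<1$, its pseudogradient is strongly monotone. It remains to show that $(u,u)$ solves its variational inequality.

Fix $i$ and $l\ne a_i$. Take the inner product of an honest gradient at $(u,u)$ with $\sqrt m\,(v_l-v_{a_i})/(1+\eta)$. The result is
\[
\begin{cases}\Lambda-\lambda-2/s&\text{in group }l,\\
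-\lambda-1/s&\text{in another honest group},\\
-\lambda+\nu&\text{for a follower.}\end{cases}
\]
The first value is positive and is the largest. The sum over all honest agents is $b\Lambda-(n-b)\lambda$. After at most $b$ agents are omitted, the sum is still at least
\[
b\Lambda-(n-b)\lambda-b(\Lambda-\lambda-2/s)=0 .
\]
The gradients at $(u,u)$ are orthogonal to $\bm1$ in each block. These inequalities for all $i$ and $l$ therefore give the variational inequality, and Assumption \ref{as.redundant} follows.

\emph{Regret.} Let $u$ be uniform in $\cU$, and choose $c>0$ with $2^{cN}\le\sqrt M$ for large $N$. Replacing $\psi$ by zero gives a reference family independent of $u$. By Lemma \ref{lem.hide},
\[
\E\ip{y_t}u\le\theta+2\sqrt q\,K(2nN\sqrt M+1)/M\le1/4
\]
for large $N$. Each cluster cost is separable in the cluster's own coordinates. Thus the owners of $y$ contribute
\[
\frac\lambda2(\|y_t\|^2-1)+\beta\Lambda(1-\ip{y_t}u)\ge\beta\Lambda\big(\tfrac34-\ip{y_t}u\big)
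\]
to the regret in round $t$. The same holds for $y'$, and unused decisions contribute nonnegative terms. Before rescaling, the expected regret is at least $\beta\Lambda T$ on average over $u$, and hence for some $u$.\done

\section{Proof of Theorem \ref{th.search}}\label{ap.search}
Since $n\ge2b+1$, each $\rho_{i,t}$ lies between the smallest and largest honest report norms in cluster $i$. Apply full redundancy to the delegation with the smallest norms, and \eqref{eq.lip} to the one with the largest norms. The score of a point $X$ queried in round $t$ then lies between
\[
\sigma_0\|X-x_t^*\|-\varepsilon\quad\text{and}\quad L\|X-x_t^*\|+\varepsilon .
\]

Fix an honest delegation among the $P$ considered. Let $e_k$ be the distance from its point to the current equilibrium when it is queried in epoch $k$. Let $\phi_k$ be the sum of $\|x_{t+1}^*-x_t^*\|$ over the rounds $t<T$ of that epoch. The projected step gives
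\[
e_{k+1}\le\sqrt{1-\sigma_0^2/L^2}\,e_k+\sigma_0\varepsilon/L^2+\phi_k+\phi_{k+1},
\]
so $\sum_ke_k=\mathcal O(1+\Phi(T))$.

The least score in epoch $k$ is at most $Le_k+\varepsilon$. Throughout epoch $k+1$, the point played is therefore within
\[
(Le_k+2\varepsilon)/\sigma_0+\phi_k+\phi_{k+1}
\]
of the equilibrium. The first epoch contributes at most $2RP$ to $D_T$. Summing over the epochs gives $D_T=\mathcal O(P(1+\Phi(T)))$, and Lemma \ref{lem.track} completes the proof.\done

\end{document}
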